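# A Hard Verifier Gate Can Collapse a Log-Linear Student at Arbitrarily Small Per-Token KL

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-policy distillation (OPD) can be combined with reinforcement learning from verifiable rewards (RLVR) by masking tokens on which the teacher and the verifier disagree. OPDVR (Lin et al., 2026a) does this with a ReLU gate. However, agreement on each token says little about a whole training run. We study the mean training dynamics of log-linear students that can represent their teacher. For every $\varepsilon>0$ we construct a long-horizon, one-parameter task on which OPD, RLVR and all their mixtures improve monotonically, while OPDVR falls permanently from accuracy $1-\varepsilon$ to $\varepsilon$. The KL divergence to the teacher stays at most $\varepsilon$ at every prefix throughout. Complete masking is essential. If a fixed fraction $\lambda\in(0,1)$ of the masked signal is kept, the worst loss on such one-parameter tasks is $\Theta(\kappa)$ at per-prefix KL $\kappa\le1$, with no dependence on the horizon. Finally, we determine exactly which Lipschitz gates never move away from the teacher while the policy gradient points toward it.

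## 1 Introduction

Sampled-token OPD rewards a token with the teacher–student log-ratio $z$. RLVR rewards it with the verdict $Y\in\{0,1\}$ on the whole response. OPDVR (Lin et al., 2026a) merges the two into
$$c_0(Y,z)=Y[z]_+-(1-Y)[-z]_+ .$$
This removes *Type I* tokens ($Y=1$, $z<0$) and *Type II* tokens ($Y=0$, $z>0$). Lin et al. prove that no remaining token opposes its own verifier gradient. They also prove that one mirror step does not reduce accuracy if the teacher is an exponential tilt of the student by its action values. That step updates each prefix separately.

A language model shares parameters across prefixes and trains for many steps. A modest requirement in this setting is that **the combination should not fail when each ingredient succeeds**. We test it under favourable conditions: the student can represent the teacher, the verifier is exact, and every move toward the teacher raises accuracy. For the mean dynamics of log-linear students we obtain three results.

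- **The hard gate can lose almost all accuracy.** This happens with one prompt, three tokens and one parameter, however small the per-prefix KL is required to be. The same task defeats GRPD, the group-relative version of OPDVR, at every group size (Theorem 2).
- **Any leak prevents this at small KL.** For one-parameter students, keeping a fraction $\lambda>0$ of the masked signal limits the loss to $4(1-\lambda)\kappa/\lambda$ at per-prefix KL $\kappa$. The order in $\kappa$ is optimal (Theorem 3).
- **The safe gates have an exact description.** Apart from a monotonicity condition, the bonus for a correct answer must be a nonnegative constant on $z\le0$. Every other Lipschitz gate can be trapped at accuracy $\varepsilon$ when KL is unrestricted. The Type II mask alone is safe, and the Type I mask is not (Theorem 4).

These are worst-case results. The first construction needs a very large horizon, feature range and training time. It contradicts neither the mirror-step theorem nor the experiments of Lin et al.

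## 2 Related Work

**Gating OPD with a verifier.** Akhondzadeh et al. (2026) and Gan et al. (2026) filter whole responses. SG-OPD (Xu et al., 2026a) multiplies conflicting token signals by a coefficient in $[0,1]$. Our leaky gate is that rule without the other components of SG-OPD. OPDVR takes the coefficient to be zero. We show that the worst-case behaviour at zero differs from that at every positive value.

**Token alignment and task progress.** Xu et al. (2026b) observe that token-level alignment need not give reward ascent under shared parameters. Nguyen et al. (2026) show that sign-preserving token weights can change the expected gradient. Lin et al. (2026b) find no consistent empirical benefit from verifier alignment. Jiang et al. (2026) study collapse caused by conflict between the reward and distillation gradients. In our examples those two gradients agree throughout the collapse.

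**Updates that are not gradients.** The closest earlier counterexamples are in reinforcement learning. Czarnecki et al. (2019) show that on-policy distillation with added rewards can oscillate. Nota and Thomas (2020) show that a policy gradient with the wrong state weights can converge to the worst policy. Wrong state weights also drive our examples. The additional difficulty is that here the weights are at most $\varepsilon$, and they must overcome a distillation term that always points to a nearly perfect teacher. Our upper bound uses Fefferman's martingale inequality, with the proof in Garsia (1973).

## 3 Preliminaries

### 3.1 Tasks and students

An *instance* is a finite tree of prefixes whose complete responses have length $H$ and carry verdicts $Y\in\{0,1\}$. It has a full-support teacher $T$ and features $\phi(s,a)\in\mathbb R^n$. The student is
$$\pi_\theta(a\mid s)\propto T(a\mid s)\,e^{-\langle\theta,\phi(s,a)\rangle}.$$
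Every log-linear family containing the teacher has this form, with the teacher at $\theta=0$. Write $J(\theta)=\Pr_\theta(Y=1)$, and let $d(s)$ be the probability of visiting $s$. A subscript $s$ on an expectation means conditioning on that visit. Put
$$z(s,a)=\log\frac{T(a\mid s)}{\pi_\theta(a\mid s)},\qquad \kappa_s=D_{\rm KL}\big(\pi_\theta(\cdot\mid s)\,\Vert\,T(\cdot\mid s)\big)=-\mathbb E_s z .$$

Our constructions end some responses early and use some two-token prefixes. Padding with zero-feature tokens and splitting a token into identical copies restore a common length and three tokens per prefix. Neither operation changes the updates below.

### 3.2 Gated updates

A *gate* is a function $c(y,z)$ that is Lipschitz in $z$. A *run* is a solution of
$$\dot\theta=g_c(\theta):=\mathbb E_\theta\sum_{t=1}^H c\big(Y,z(s_t,a_t)\big)\nabla_\theta\log\pi_\theta(a_t\mid s_t).$$
The field is locally Lipschitz with linear growth, so runs are unique and exist for all time. OPD is $c=z$, and REINFORCE is $c=y$. The *leaky gate*
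$$c_\lambda=(1-\lambda)c_0+\lambda z,\qquad 0\le\lambda\le1,$$
keeps agreeing tokens and multiplies conflicting ones by $\lambda$.

### 3.3 Group-relative updates

Draw $G\ge2$ responses to one prompt, with zero advantage when all verdicts agree. A response affects its own advantage only through its verdict. Hence the mean GRPO update (Shao et al., 2024), without clipping or a KL penalty, is a positive multiple of $\nabla J$.

GRPD applies $c_0$ whenever the group contains both verdicts. Up to a factor $1/H$, its mean update is therefore that of
$$c(y,z)=A\,y[z]_+-B\,(1-y)[-z]_+, \tag{1}$$
with $A=1-J^{G-1}$ and $B=1-(1-J)^{G-1}\ge J$.

## 4 Method

### 4.1 Revisiting the gate as a weighted policy gradient

Define the *pull* toward the teacher by $F_c=-\langle\theta,g_c\rangle$. Along a run, $\|\theta\|^2/2$ decreases at rate $F_c$. Proposition 1 gives
$$F_{\rm RLVR}=\sum_s d(s)\operatorname{Cov}_s(z,Y),\qquad F_{c_0}=\sum_s d(s)\big[\kappa_s\operatorname{Cov}_s(z,Y)+D_s\big],$$
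where $D_s\ge0$ is a distillation term.

Thus **the gate weights the policy gradient at each prefix by the KL at that prefix**. For OPD the mean of $z$ is a harmless baseline (Oh et al., 2026). After gating it multiplies the verdict, so a prefix with larger KL can outweigh a more important prefix with smaller KL.

### 4.2 Sustaining a collapse at small KL

A single overweighted prefix moves the student only a short distance before $D_s$ stops it. We build a rare *driver branch* whose pull stays below a fixed negative constant over an arbitrarily long range of $\log\theta$.

A correct response in this branch needs many rare tokens, followed by one choice at a prefix with KL of order $\varepsilon$. Moving away from the teacher improves that choice, and the gate rewards the improvement. It also makes the rare tokens less likely. On correct responses this change is spread over many tokens and meets little resistance. On incorrect responses the Type II mask removes the resistance.

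The remaining probability goes to a *task branch*, whose accuracy declines so slowly in $\log\theta$ that it cannot stop the driver.

### 4.3 Hard and leaky gates

Call a one-parameter instance *aligned on* $[0,\theta_1]$ if $J'<0$ there. Let $L(\lambda,\kappa)$ be the supremum of $J(\theta_0)-J(\theta_1)$ over such instances and all $0<\theta_0<\theta_1$ for which:

- $\kappa_s\le\kappa$ at every prefix, for all $\theta\in[0,\theta_1]$;
- the run of $c_\lambda$ from $\theta_0$ reaches $\theta_1$.

The supremum of the empty set is zero. Our results give the following values.

| Method | Worst-case loss $L(\lambda,\kappa)$, for $0<\kappa\le1$ |
|---|---|
| OPD ($\lambda=1$) | $0$ |
| Leaky gate ($0<\lambda<1$) | between $(1-\lambda)\kappa/200$ and $4(1-\lambda)\kappa/\lambda$ |
| OPDVR ($\lambda=0$) | $1$ |

Appendix A states all results formally, and Appendix B proves them.

## 5 Conclusion

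Realizability, agreement between OPD and RLVR, and small per-prefix KL together give OPDVR no horizon-free accuracy guarantee. A leak limits the damage for one-parameter students. In any dimension, dropping the Type I mask restores convergence to a realizable teacher. The sharp dependence on $\lambda$, and a leak bound for several parameters, remain open.

## A Theoretical Analysis

**Setup.** We use the instances and runs of Section 3. The *bonus* of a gate is $h(z)=c(1,z)-c(0,z)$. A *mixture* is a nonzero combination, with fixed nonnegative weights, of the mean updates of OPD, REINFORCE and GRPO.

**Proposition 1 (Decomposition and mixtures).**

(i) For every gate and instance,
$$F_c=\sum_s d(s)\operatorname{Cov}_s\big(z,c(Y,z)\big)=\sum_s d(s)\big[h(-\kappa_s)\operatorname{Cov}_s(z,Y)+D_s\big], \tag{2}$$
where $D_s=\mathbb E_s\big[(z+\kappa_s)\big(c(Y,z)-c(Y,-\kappa_s)\big)\big]$.

(ii) On an instance aligned on $[0,\theta_1]$, every mixture started in $(0,\theta_1]$ increases $J$ monotonically to a limit of at least $J(0)$.

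**Theorem 2 (Collapse at small KL).** For every $\varepsilon\in(0,1/2]$ there are an instance with one prompt, three tokens and one parameter, and points $0<\theta_0<\theta_1$, with the following properties.

(i) The instance is aligned on $[0,\theta_1]$. Moreover $J(\theta_0)\ge1-\varepsilon$, and $J(\theta)\le\varepsilon$ for all $\theta\ge\theta_1$.

(ii) For all $\theta\ge0$, $s$ and $a$, we have $\pi_\theta(a\mid s)\le e^\varepsilon T(a\mid s)$, and hence $\kappa_s\le\varepsilon$. At $\theta_0$, the reverse KL between the distributions of whole responses is also at most $\varepsilon$.

(iii) Started at $\theta_0$, OPDVR passes $\theta_1$ in finite time and never returns. So does GRPD, for every $G\ge2$.

In particular, $L(0,\kappa)=1$ for every $\kappa>0$.

**Theorem 3 (Leaky gates).** For $0<\lambda\le1$ and $\kappa>0$,
$$L(\lambda,\kappa)\le4(1-\lambda)\kappa/\lambda .$$
For $\lambda<1$, we have $L(\lambda,\kappa)\ge(1-\lambda)\kappa/200$ when $\kappa\le1$, and $L(\lambda,\kappa)\to1$ as $\kappa\to\infty$. Both lower bounds hold with $H=3$.

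**Theorem 4 (Characterization of safe gates).** Call a gate *safe* if it satisfies:

- **(G1)** $c(y,z')\ge c(y,z)$ whenever $y\in\{0,1\}$, $z\le0$ and $z'\ge z$;
- **(G2)** $h$ equals a constant $\beta\ge0$ on $(-\infty,0]$.

(i) A safe gate satisfies $F_c\ge-\beta\langle\theta,\nabla J\rangle$ on every instance, in any dimension. So it never increases $\|\theta\|$ while $\langle\theta,\nabla J\rangle\le0$.

(ii) For any other gate and any $\varepsilon\in(0,1/2]$, there is a one-parameter instance with three tokens, $H=3$, $J'<0$ on $\mathbb R$ and $J(0)\ge1-\varepsilon$, on which the run from $\theta=1$ loses accuracy and has $J\le\varepsilon$ forever.

**Corollary 5.**

(i) With the Type II mask alone, $c=y[z]_+-[-z]_+$, every run on every instance satisfies $\pi_\theta\to T$.

(ii) Suppose a safe gate obeys the sign rule $c(1,z)\ge0\ge c(0,z)$ of Lin et al. Then $c(0,z)\ge-\beta$ for all $z$. If the gate also vanishes at $z=0$, it gives no signal on any incorrect response.

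The sign rule is compatible with safety and nonzero penalties once an explicit verifier bonus is allowed. For $\beta>0$, an example is $c(y,z)=y(\beta+[z]_+)-\min\{\beta,[-z]_+\}$.

## B Proofs

### B.1 Proof of Proposition 1

**(i)** At each prefix, $z$ equals $\langle\theta,\phi\rangle$ plus a constant. Therefore
$$-\langle\theta,\nabla\log\pi_\theta\rangle=\langle\theta,\phi-\mathbb E_s\phi\rangle=z+\kappa_s .$$
This has mean zero, which gives the first equality. For the second, add and subtract $c(Y,-\kappa_s)=c(0,-\kappa_s)+Yh(-\kappa_s)$.

**(ii)** The OPD field is $-\theta I(\theta)$, where $I=\sum_sd(s)\operatorname{Var}_s\phi$ is positive because $J$ is not constant. The other two fields are positive multiples of $J'$. A mixture is thus negative on $(0,\theta_1]$, so its run decreases to a limit in $[-\infty,0]$.

Accuracy increases while $\theta>0$. At any negative $\theta$ on the run, the total field is negative and its OPD part is nonnegative. This forces $J'<0$, so accuracy continues to increase. ∎

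### B.2 Forks and offsets

A *fork* is a prefix with tokens $0,1$, features $0,f$ with $f>0$, and teacher probabilities $1-r,r$. Token $i$ ends the response with verdict $y_i$. Put
$$x=\theta f,\qquad Z=1-r+re^{-x},\qquad p=re^{-x}/Z .$$

To give the fork an *offset* $\nu>0$, multiply both teacher probabilities by $e^{-\nu}$. Then add a token $\bot$ with teacher probability $1-e^{-\nu}$ and feature $K>0$. This token leads to a copy of the original fork.

**Lemma 6.** For a fork with offset $\nu$:

(a) The response ends with token $1$ with probability $p$, whatever $\nu$ and $K$ are.

(b) For $\theta\ge0$, all log-ratios at its two prefixes are at least $\zeta:=\log Z-\nu$.

(c) As $K\to\infty$, its contribution to $F_c$, divided by the probability of reaching it, converges to
$$p(1-p)\,x\,\big[c(y_1,\zeta+x)-c(y_0,\zeta)\big]. \tag{3}$$
The convergence is uniform on compact subsets of $\theta>0$. It is also uniform over the gates (1) with $A,B\in[0,1]$.

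For a fork without offset, (3) is exact with $\nu=0$.

*Proof.* Tokens $0$ and $1$ have the same relative odds at both prefixes, which gives (a). At the first prefix,
$$z=\theta\phi+\log\big(e^{-\nu}Z+(1-e^{-\nu})e^{-\theta K}\big),$$
and at the second, $z=\theta\phi+\log Z$. This gives (b).

The student picks $\bot$ with probability $O(e^{-\theta K})$, and $z(\bot)=O(K)$. So $\bot$ and the second prefix contribute $O(K^2e^{-\theta K})$ to the covariances in (2). The other two log-ratios converge to $\zeta$ and $\zeta+x$, and (3) is the resulting two-point covariance. ∎

### B.3 Proof of Theorem 2

Put $w=\varepsilon/2\le1/4$. Fix an integer $k$ with $\sqrt k\ge22000/w^3$, and set $\theta_0=1/k$. The remaining parameters will be chosen in the order $\alpha,\ell_0,\theta_1,\ell,\delta,K$. We bound the pull simultaneously for all gates (1) with
$$0\le A\le1,\qquad w/4\le B\le1. \tag{4}$$

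**The instance.** A *slot of scale $f$* has two tokens: *hit*, with feature $f$, and *pass*, with feature $0$. Its *odds* are $T(\text{hit})/T(\text{pass})$.

A *scan of depth $\ell$* visits slots of scales $f_j=e^{-j\delta}$, for $0\le j<\lceil\ell/\delta\rceil$, in order. It stops at the first hit. If there is no hit, the response fails.

The first token has feature zero and selects one of two branches.

- **Task branch, with probability $1-w$.** Run a scan of depth $\ell_0$ with odds $\alpha\delta$, where $\alpha\le1$. A hit means success.
- **Driver branch, with probability $w$.**
  1. Run a scan of depth $\ell$ with odds $\delta$. Let $f$ be the scale of its hit.
  2. Run $k$ stages, each with $\lceil1/\delta\rceil$ slots of scale $f$ and odds $\delta$. A stage is cleared at its first hit. A stage with no hit fails the response.
  3. Finish with a fork that has feature $\sqrt k f$, $r=w/(1+w)$, verdicts $(y_0,y_1)=(1,0)$ and offset $w$.

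**Step 1: the pull of the slots.** Consider a slot with $x=\theta f\ge0$. Its hit probability satisfies $q\le\delta e^{-x}$, and
$$-\delta\le z(\text{pass})\le0\le z(\text{hit})\le x,\qquad z(\text{hit})-z(\text{pass})=x .$$
Let $Q$ be the success probability after a hit. Under (1), the mean token reward is at most $Qx$ for a hit and at least $-\delta$ for a pass. Hence
$$\operatorname{Cov}_s(z,c)\le qx(Qx+\delta)\le qQx^2+\delta^2 .$$
A response visits $O(1/\delta)$ slots, with a constant depending on $k,\ell_0,\ell$. Conditional on either branch, the slots therefore contribute at most
$$\mathbb E\Big[Y\sum_{\text{hits}}x^2\Big]+O(\delta). \tag{5}$$

**Step 2: the limit of the driver scan.** The first hit is at slot $j$ with probability
$$\delta e^{-\theta f_j}\prod_{i\le j}(1+\delta e^{-\theta f_i})^{-1}=\delta f_j\,\mu_\theta(f_j)\,(1+O(\delta)),$$
where
$$\mu_\theta(f)=\exp\Big(-\theta f+\int_f^1\frac{1-e^{-\theta u}}u\,du\Big).$$
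This follows by taking logarithms and comparing the sum with an integral in $\log f$. For fixed $\ell$, the error is uniform over $j$ and over $\theta$ in compact subsets of $\mathbb C$. On such sets, $\mu_\theta(f)$ is bounded for $0<f\le1$.

Let $\delta\to0$ and then $\ell\to\infty$. Averages over the first hit become integrals against $\mu_\theta(f)\,df$ on $(0,1]$. For real $\theta>0$, the variable $x=\theta f$ then has density
$$\frac{S'(x)}{S(\theta)}\quad\text{on }(0,\theta],\qquad S(x)=\exp\Big(-\int_x^\infty\frac{e^{-u}}u\,du\Big).$$
Here $S(0+)=0$ and $S\le1$. Also $(\log S')'=-1-(1-e^{-x})/x\in[-2,-1]$. So $C=S'(0+)$ is finite and positive, and
$$Ce^{-2x}\le S'(x)\le C. \tag{6}$$

A stage is cleared with probability $1-(1+\delta e^{-x})^{-\lceil1/\delta\rceil}$, which converges locally uniformly to $b(x)=1-\exp(-e^{-x})$. For $x\ge0$ and $u=e^{-x}$, we have $-(\log b)'(x)=u/(e^u-1)\in[1/2,1]$. With $b_0=b(0)$, this gives
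$$b_0e^{-x}\le b(x)\le b_0e^{-x/2}. \tag{7}$$

**Step 3: the driver's limiting accuracy is nonincreasing.** By Lemma 6(a), the limiting success probability given $x$ is
$$\rho(x)=\frac{b(x)^k}{1+we^{-\sqrt kx}} .$$
It is decreasing, because $(\log\rho)'\le-k/2+w\sqrt k<0$. The limiting accuracy of the driver is
$$J_{\rm d}(\theta)=\frac1{S(\theta)}\int_0^\theta S'(x)\rho(x)\,dx .$$
Consequently $J_{\rm d}'=(S'/S)(\rho-J_{\rm d})\le0$ for $\theta>0$. The formula $J_{\rm d}(\theta)=\int_0^1\mu_\theta(f)\rho(\theta f)\,df$ is analytic at zero, so $J_{\rm d}'(0)\le0$ too.

**Step 4: the driver pushes away from the teacher.** At its fork, $\zeta\le-w$ and $c(1,\zeta)=0$. By (3) and (4), the fork's limiting contribution is at most $-\psi(x)$, where
$$\psi(x)=\frac w4\,p(1-p)\sqrt kx\,[w-\sqrt kx]_+\ge0,\qquad p=\frac{we^{-\sqrt kx}}{1+we^{-\sqrt kx}} .$$
If $x\le1/k$, then $\sqrt kx\le w/2\le1/8$ and $p(1-p)\ge w/2$. On this range, $\psi(x)\ge w^3\sqrt k\,x/16$.

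A correct driver response has exactly $k+1$ hits, all of the same scale. Take $K\to\infty$ and then the limits of Step 2. By (5), the driver's pull has the limiting upper bound
$$U(\theta)=\frac1{S(\theta)}\int_0^\theta S'(x)\,b(x)^k\big[(k+1)x^2-\psi(x)\big]\,dx,$$
uniformly on compact subsets of $\theta>0$.

By (6) and (7), the positive term of the integral is at most
$$Cb_0^k(k+1)\int_0^\infty x^2e^{-kx/2}\,dx\le\frac{32\,Cb_0^k}{k^2}.$$
For $\theta\ge1/k$, the negative term has magnitude at least
$$Cb_0^ke^{-3}\int_0^{1/k}\frac{w^3\sqrt k\,x}{16}\,dx=\frac{w^3\sqrt k}{32e^3}\cdot\frac{Cb_0^k}{k^2}\ge\frac{33\,Cb_0^k}{k^2}.$$
Since $S\le1$, we conclude that
$$U(\theta)\le-\gamma\quad\text{for all }\theta\ge\theta_0,\qquad\gamma:=Cb_0^k/k^2. \tag{8}$$
The constant $\gamma$ depends only on $k$. This lets us choose the task branch afterwards.

**Step 5: the task branch.** Set $\alpha=\min\{1,w\gamma/2\}$. As $\delta\to0$, the accuracy of the task branch converges to
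$$M(\theta)=1-\exp\Big(-\alpha\int_{e^{-\ell_0}}^1\frac{e^{-\theta f}}f\,df\Big).$$
We have $M'<0$ and $M(\infty)=0$. Choose $\ell_0$ with $M(\theta_0)>1-w$, and then $\theta_1>\theta_0$ with $M(\theta_1)=w/2$.

By (5), the pull of this branch is at most $\sum_j\alpha\delta e^{-\theta f_j}(\theta f_j)^2+O(\delta)$. This converges, uniformly on $[\theta_0,\theta_1]$, to a limit of at most
$$\alpha\int_0^\infty xe^{-x}\,dx=\alpha. \tag{9}$$

**Step 6: a finite instance.** The accuracy $J$ does not depend on $K$. By Step 2 it converges to $(1-w)M+wJ_{\rm d}$, uniformly on a complex neighbourhood of $[0,\theta_1]$. Indeed, $\rho(\theta f)$ is analytic for $\operatorname{Re}\theta>-1/\sqrt k$, because $we<1$.

Cauchy's estimates then give uniform convergence of $J'$ on $[0,\theta_1]$. By Step 3, its limit is at most $(1-w)\max_{[0,\theta_1]}M'<0$. By (8) and (9), the limiting bound on the total pull is at most $\alpha-w\gamma\le-w\gamma/2$.

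We can therefore take $\ell$ large, then $\delta\le w$ small, then $K$ large, so that:

- $J'<0$ on $[0,\theta_1]$;
- $F_c<0$ on $[\theta_0,\theta_1]$ for all gates satisfying (4);
- the task branch has accuracy at least $1-w$ at $\theta_0$, and accuracy in $[w/3,w]$ at $\theta_1$.

**Proof of (i).** Alignment holds by Step 6, and $J(\theta_0)\ge(1-w)^2\ge1-\varepsilon$. The accuracy of the task branch decreases on all of $\mathbb R$. So $J(\theta)\le2w=\varepsilon$ for $\theta\ge\theta_1$.

**Proof of (ii).** At slots, $z\ge-\delta$. At forks, Lemma 6(b) gives $z\ge-\log(1+w)-w\ge-\varepsilon$. Elsewhere $z=0$. This proves the pointwise bound.

The response-level KL equals $\sum_sd(s)\kappa_s$. At a slot, $\partial_x\kappa_s=xq(1-q)\le\delta x$, so $\kappa_s\le\delta x^2/2$. At $\theta_0=1/k$, the scan thus contributes at most $1/k^2$ and the stages at most $1/k$. The fork contributes at most $w\cdot2\varepsilon=\varepsilon^2$. The total is at most $2/k+\varepsilon^2\le\varepsilon$.

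**Proof of (iii).** On $[\theta_0,\theta_1]$ we have $J\ge(1-w)w/3\ge w/4$. So GRPD satisfies (4) there, as does OPDVR. For both, $\dot\theta$ is a positive multiple of $-F_c/\theta>0$ on this compact interval. The run crosses the interval in finite time and cannot return through $\theta_1$. ∎

**Remark.** Bound (5) holds for any verdicts. Reversing the verdicts of the task branch therefore gives an instance where the teacher and the initial student have accuracy at most $\varepsilon$, and OPDVR ends with accuracy at least $1-\varepsilon$. This strengthens the example of Lin et al. (2026a, Appendix C.3), whose student exceeds the teacher because it starts ahead.

### B.4 Proof of Theorem 3

**Upper bound.** Put $\eta=(1-\lambda)\kappa/\lambda$. We may assume $\eta\le1/4$, since the loss is at most one. Define
$$\sigma_t=\phi(s_t,a_t)-\mathbb E_{s_t}\phi,\qquad V_t=\mathbb E[Y\mid a_1,\dots,a_t],\qquad \Delta_t=V_t-V_{t-1},$$
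and let $R_t=(\sum_{j\le t}\sigma_j^2)^{1/2}$. We track three functions of $\theta$:
$$I=\mathbb ER_H^2,\qquad\Phi=\mathbb ER_H,\qquad N=\mathbb E\sum_t|\sigma_t\Delta_t| .$$
Both $\sigma_t$ and $\Delta_t$ are martingale differences. Hence $I=\mathbb E(\sum_t\sigma_t)^2=\mathbb E\sum_t\operatorname{Var}_{s_t}\phi$, and
$$|J'|=\Big|\mathbb E\sum_t\sigma_t\Delta_t\Big|\le N\le\sqrt{I\operatorname{Var}Y}\le\sqrt I/2 .$$

*Moving away forces $I$ to be small.* The run crosses $[\theta_0,\theta_1]$, so $F_{c_\lambda}\le0$ there. Every slope of $c_\lambda(y,\cdot)$ is at least $\lambda$, so $D_s\ge\lambda\operatorname{Var}_sz$. Also $h(-\kappa_s)=(1-\lambda)\kappa_s$. Equation (2) gives $0\ge\lambda\theta^2I-(1-\lambda)\kappa\theta N$. Therefore
$$I\le\frac{\eta N}\theta,\qquad\Phi\le\sqrt I\le\frac\eta{2\theta}. \tag{10}$$
Integrating (10) directly would leave a factor $\log(\theta_1/\theta_0)$. The next two estimates remove it.

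*Fefferman's inequality: $N\le\sqrt2\,\Phi$.* With $0/0=0$, we have $\sigma_t^2/R_t\le2(R_t-R_{t-1})$, so $\mathbb E\sum_t\sigma_t^2/R_t\le2\Phi$. Exchanging sums and conditioning on the first $j$ tokens gives
$$\mathbb E\sum_tR_t\Delta_t^2=\mathbb E\sum_j(R_j-R_{j-1})\big(\Delta_j^2+V_j(1-V_j)\big)\le\Phi .$$
The last step uses $|\Delta_j|\le m:=\max\{V_j,1-V_j\}$ and $m^2+m(1-m)\le1$. Cauchy–Schwarz now proves the claim.

*Slow variation: $|\Phi'|\le2I$ almost everywhere.* For a fixed response, the log-probability has derivative $-\sum_t\sigma_t$, and $\sigma_t'=\operatorname{Var}_{s_t}\phi$. So $R_H$ is locally Lipschitz, with $|R_H'|\le\sum_t\operatorname{Var}_{s_t}\phi$. It follows that
$$|\Phi'|\le\mathbb E\Big[\Big|\sum_t\sigma_t\Big|R_H\Big]+I\le2I .$$

*Integration.* Set $a=2\sqrt2\,\eta\le1/\sqrt2$. The three estimates give $-\Phi'\le a\Phi/\theta$, so $\theta^a\Phi(\theta)$ is nondecreasing on $[\theta_0,\theta_1]$. Using (10) at $\theta_1$,
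$$J(\theta_0)-J(\theta_1)\le\sqrt2\int_{\theta_0}^{\theta_1}\Phi\,d\theta\le\frac{\eta}{\sqrt2\,\theta_1}\int_0^{\theta_1}\Big(\frac{\theta_1}\theta\Big)^ad\theta=\frac\eta{\sqrt2\,(1-a)}\le4\eta .$$

**Lower bounds.** Take two forks with feature $1$ and the same $r$. A zero-feature first token selects between them.

- With probability $1-w$, use verdicts $(0,1)$ and no offset.
- With probability $w<1/2$, use verdicts $(1,0)$ and offset $\nu$.

Then $J=w+(1-2w)p$, so $J'<0$ on $\mathbb R$. Lemma 6(b) gives $\kappa_s\le\nu+\theta$ for $\theta\ge0$.

For the first fork, the bracket in (3) equals $\theta$. For the second, use $c_\lambda(0,z)\le z$ and $c_\lambda(1,\zeta)=\lambda\zeta$. Its bracket is at most $\theta+(1-\lambda)\zeta\le\theta-(1-\lambda)\nu$. Thus
$$\lim_{K\to\infty}F_{c_\lambda}\le p(1-p)\,\theta\,\big[\theta-w(1-\lambda)\nu\big].$$
Whenever $0<\theta_0<\theta_1<w(1-\lambda)\nu$, a large enough $K$ makes the run cross $[\theta_0,\theta_1]$.

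For $\kappa\le1$, take $w=1/4$, $r=1/2$, $\nu=\kappa/2$ and $\theta_1=2\theta_0=(1-\lambda)\kappa/10$. On $[0,\theta_1]$ we have $\kappa_s\le\kappa$ and $-J'=p(1-p)/2\ge1/10$. The loss is at least $(1-\lambda)\kappa/200$.

For large $\kappa$, take $w$ small and $r=1-w$. Define the endpoints by $p(\theta_0)=1-2w$ and $p(\theta_1)=w$, and take $\nu>\theta_1/(w(1-\lambda))$. The loss is $(1-2w)(1-3w)$, and the instance is admissible once $\kappa\ge\nu+\theta_1$. Let $w\to0$. ∎

### B.5 Proof of Theorem 4

**(i)** Since $-\kappa_s\le0$, condition (G1) makes the product inside $D_s$ nonnegative for every token and verdict. Condition (G2) gives $h(-\kappa_s)=\beta$. Equation (2) with $c=y$ gives $\sum_sd(s)\operatorname{Cov}_s(z,Y)=-\langle\theta,\nabla J\rangle$, and the claim follows.

**(ii)** We first build a branch whose accuracy is nonincreasing on $\mathbb R$ and whose pull at $\theta=1$ is negative. It suffices to make the limit (3) negative and then take $K$ large. By continuity of $c$, one of three cases applies.

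*Case 1: $c(y,v)<c(y,u)$ for some $y$, $u<0$ and $v>u$.* Use one fork with both verdicts equal to $y$ and $f=v-u$. Take $r$ so small that $\log Z>u$ at $\theta=1$, and set $\nu=\log Z-u$. Accuracy is constant, and the bracket in (3) is $c(y,v)-c(y,u)<0$.

*Case 2: $h(u)>h(v)$ for some $u,v<0$.* Use two equally likely forks with $r=1/2$ and the same small $f$. Give the first verdicts $(1,0)$ and $\zeta=u$. Give the second verdicts $(0,1)$ and $\zeta=v$. The required offsets are positive because $\log Z\ge-f$. Accuracy is identically $1/2$. The two forks have the same prefactor in (3), and their brackets sum to $h(v)-h(u)+O(f)<0$.

*Case 3: $h$ is a negative constant on $(-\infty,0]$.* Use only the second fork of Case 2, with $v=-1$. Its accuracy $p$ is decreasing, and its bracket is $h(-1)+O(f)<0$.

Let a zero-feature first token enter these forks with total probability $\varepsilon/2$. Otherwise it enters a fork with no offset, verdicts $(0,1)$, feature $2R$ and odds $r/(1-r)=e^R$. That fork has accuracy $(1+e^{R(2\theta-1)})^{-1}$. By (3), its pull at $\theta=1$ is $O(R^2e^{-R})$.

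For large $R$ we obtain $J'<0$ on $\mathbb R$, $J(0)\ge1-\varepsilon$, $J(1)\le\varepsilon$ and $F_c(1)<0$. The run from $\theta=1$ is therefore increasing, and its accuracy falls from a value of at most $\varepsilon$. ∎

### B.6 Proof of Corollary 5

**(i)** This gate is safe with $\beta=0$. Hence $F_c=\sum_sd(s)D_s\ge0$, and runs are bounded. If $\pi_\theta(\cdot\mid s)\ne T(\cdot\mid s)$, some token has $z<-\kappa_s$. For that token the product inside $D_s$ equals $(z+\kappa_s)^2>0$. Every prefix has $d(s)>0$, so $F_c$ vanishes only where $\pi_\theta=T$. LaSalle's invariance principle, applied to $\|\theta\|^2$, places every limit point of the run in that set.

**(ii)** For $z\le0$, (G2) and the sign rule give $c(0,z)=c(1,z)-\beta\ge-\beta$. For $z>0$, (G1) gives $c(0,z)\ge c(0,0)\ge-\beta$. If the gate vanishes at $z=0$, then $\beta=0$, and the sign rule forces $c(0,\cdot)\equiv0$. ∎
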